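# Optimal ORB-Type GRAND for Fixed Codes: List Selection and the Exact High-SNR Loss on the AWGN Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** ORB-type Guessing Random Additive Noise Decoding (GRAND) tests a fixed list of error patterns (EPs), permuted by the reliability ranking. For linear codes on output-symmetric channels, Wan and Zhang proved that a given list is best ordered by average guessing posterior (AGP). They left open which EPs the list should contain. For every binary code and every output-symmetric memoryless channel, we show that the $T$ EPs of largest AGP have at most twice the block error rate (BLER) of the best list of size $T$, and that the factor two is sharp. The untruncated AGP list is optimal among all decoders that observe only hard decisions and ranks.

We then evaluate this optimum on the additive white Gaussian noise (AWGN) channel. For every fixed binary code of minimum distance $d\ge3$, we determine its exponent, polynomial factor and leading constant as the signal-to-noise ratio (SNR) grows. The effective distance is $\lceil 3d/4\rceil$, except that it is $(3d-1)(d+1)/(4d)$ when $d\equiv3\pmod 4$. The best rank-based decoder therefore has an asymptotic loss of between $0.51$ and $1.25$ dB relative to maximum likelihood decoding. For linear codes with relative distance bounded away from zero, the ratio of the two BLERs is exponentially large in the block length at every sufficiently high fixed SNR.

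**Index Terms.** Asymptotic coding gain, average guessing posterior, block error rate, GRAND, isotonic regression, ORBGRAND.

## I. Introduction

GRAND decodes a block code by removing candidate EPs from the hard decisions until a codeword appears [1]. If the candidates are scheduled by the exact log-likelihood ratios (LLRs), an exhaustive search performs maximum likelihood decoding (MLD) [2]. ORBGRAND uses only the ranks of the LLR magnitudes, so one list serves all received vectors [3]. Decoders with this structure are called ORB-type, and designing one amounts to choosing and ordering its list.

In terms of rate, little is lost by using ranks. ORBGRAND almost achieves the binary-input AWGN capacity [6], and rank companding closes the gap [7]. Third-order expansions for random codes are known without a test budget [8] and with one [9]. There is also a channel model on which ORBGRAND is exactly MLD [10]. These results do not give the best performance attainable with a prescribed code at low BLER.

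The closest work is that of Wan and Zhang [5], which develops their reshuffling scheme [4]. For the random code ensemble, they show that it is optimal to take the $T$ EPs of largest AGP, in non-increasing order [5, Thm. 3]. For a fixed linear code, they show that this order is optimal within a given candidate set [5, Thm. 5], and they note that the choice of the set remains unresolved [5, Remark 4]. Their fixed-code BLER formula is an inclusion–exclusion sum over tuples of codewords [5, Thms. 4 and 6]. The comparison with MLD is numerical, with a gap within $0.1$ dB for BCH$(127,113)$ at a BLER of $10^{-6}$.

This paper strengthens their optimality theorem and computes the optimum. The contributions are the following.

- For any binary code and output-symmetric memoryless channel, AGP ordering is optimal among all rank-based rules on the same candidates. Selecting the candidates by AGP loses at most a factor of two in BLER, and no smaller factor holds in general (Theorem 1).
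- On the AWGN channel, we find the exact high-SNR asymptotics of the optimal BLER for every fixed code with $d\ge3$ (Theorem 2). For BCH$(127,113)$, the gap to MLD tends to $0.97$ dB.
- In the same setting, we find the optimal exponent for each test budget, and an SNR-independent list that attains it (Theorem 3).
- For linear codes with $d\ge3$ on the AWGN channel, we estimate the optimal BLER uniformly in the code and the SNR (Theorem 4).

Several ingredients are classical. Large-shift asymptotics of normal ranking probabilities go back to Hodges and Lehmann [12], in the two-sample problem. Klotz [13] observed that standard signed-rank tests are inefficient at extreme alternatives. We also use the description of isotonic regression by concave majorants [14]. The main new step is an extremal inequality for two complementary EPs (Lemma 3).

Section II sets up the model. Section III treats ordering and selection, Section IV treats the AWGN channel, and Section V concludes.

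## II. ORB-Type GRAND and Rank-Based Decoding

### A. Channel Model

Write $[n]=\{1,\dots,n\}$, and identify binary vectors with their supports. A codeword $W$ is drawn uniformly from a code $\mathcal C\subseteq\mathbb F_2^N$ with at least two words. The code need not be linear. Its minimum distance is $d$, and $A_w$ is the average number of codewords at distance $w$ from $W$.

The channel is memoryless and output-symmetric: its densities satisfy $q_0(y)=q_1(-y)$. Let $L_i$ be the LLRs and $\theta$ the vector of hard decisions. A zero LLR receives a fair random hard decision, and ties among the $|L_i|$ are broken uniformly at random.

Let $\Pi$ be the permutation that sends position $i$ to the coordinate with the $i$-th smallest reliability. The *target EP* is $E=\Pi^{-1}(\theta\oplus W)$.

### B. Average Guessing Posterior

The AGP of $e\subseteq[N]$ is the mean posterior probability of the word $\theta\oplus\Pi(e)$. As observed in [5], it equals
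$$p(e)=\Pr(E=e).$$

**Lemma 1.** The variables $W,\Pi,E$ are independent, $\Pi$ is uniform, and $p$ does not depend on the code.

*Proof.* By output symmetry, the pairs $(|L_i|,\theta_i\oplus W_i)$ are i.i.d. and independent of $W$. By exchangeability, the permutation that sorts them is uniform and independent of the sorted sequence. The sorted sequence determines $E$. ∎

### C. Rank-Based Decoders

ORB-type GRAND with an ordered list $\mathcal E$ returns the first word $\theta\oplus\Pi(e)$, $e\in\mathcal E$, that lies in $\mathcal C$. It declares failure if there is none. In the terminology of [5], an error is a *target miss* if $E\notin\mathcal E$, and a *target preemption* otherwise.

A *rank-based decoder* is any rule, possibly randomized, whose only observation is $O=(\theta,\Pi)$. It may know the code and the channel. Let $P(\mathcal E)$ be the least BLER of a rank-based decoder that outputs a word of $\theta\oplus\Pi(\mathcal E)$ or declares failure. Define
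$$P^*=P(\mathbb F_2^N),\qquad P_T^*=\min_{|\mathcal E|=T}P(\mathcal E).$$
Thus $P^*$ is the least BLER of any rank-based decoder.

## III. Optimal ORB-Type GRAND for Arbitrary Block Codes

### A. Optimal Ordering and Selection

Sort all EPs by non-increasing AGP, breaking ties arbitrarily. Let $\mathcal E_T$ consist of the first $T$, and let $\mu_T=\Pr(E\notin\mathcal E_T)$.

**Theorem 1 (Ordering and selection).** Consider any binary code and any output-symmetric memoryless channel.

(a) For every set $\mathcal E$, ORB-type GRAND in any non-increasing AGP order attains $P(\mathcal E)$. In particular, the untruncated AGP list attains $P^*$.

(b) For $1\le T\le2^N$,
$$\max\{\mu_T,P^*\}\le P_T^*\le P(\mathcal E_T)\le\mu_T+P^*\le2P_T^*.\tag{1}$$

(c) The factor two cannot be lowered uniformly over channels and budgets, even for the repetition code of length seven.

*Proof of (a) and (b).* By Lemma 1, for $x\in\mathcal C$,
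$$\Pr(W=x,\ \theta=y,\ \Pi=\sigma)=\frac{p(\sigma^{-1}(y\oplus x))}{|\mathcal C|\,N!}.\tag{2}$$
Hence the first codeword found in AGP order has the largest posterior probability given $O$ among the permitted outputs. This proves (a).

Every list of size $T$ misses the target with probability at least $\mu_T$, and has BLER at least $P^*$. This gives the first inequality in (1), and hence the last. If $E\in\mathcal E_T$, the truncated and untruncated AGP decoders return the same word. This gives the third inequality. ∎

### B. Sharpness of the Factor Two

We now prove (c). We construct a channel on which an EP that is always preempted comes just before an almost equally likely EP that is never preempted.

Let $\mathcal C=\{0^7,1^7\}$. Fix $\xi>0$, put $z=9/4$, and let $\varepsilon\to0$. Each channel use has one of three states. The output has the magnitude shown below, and its sign is the antipodal input, flipped with the probability shown. Here $V$ is uniform on $(0,1)$.

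| State | Probability | Magnitude | Flip probability |
|---|---|---|---|
| low | $\xi\varepsilon^2$ | $V$ | $1/2$ |
| middle | $\varepsilon$ | $1+V$ | $\varepsilon^z(2-V)$ |
| high | $1-\varepsilon-\xi\varepsilon^2$ | $2+V$ | $0$ |

For small $\varepsilon$, reliability is non-decreasing in the magnitude, and strictly increasing within the middle state. Let $n$ be the largest element of $e$, with $n=0$ if $e$ is empty. Summing over the numbers of low and middle states gives $p(e)=\Theta(\varepsilon^{h(e)})$, where
$$h(e)=n+\min_{0\le j\le n}\bigl(j+z\,|e\setminus[j]|\bigr).\tag{3}$$
The term indexed by $j$ comes from $j$ low and $n-j$ middle states. Note that $h(e)\le2n$.

*EPs with $h=23/2$.* Such an EP needs $|e\setminus[j]|=2$, $n+j=7$ and $n\ge6$. By (3), these EPs are exactly
$$\{i,7\}\quad(3\le i\le6),\qquad \{1,i,6\}\quad(i=4,5).$$
The unique minimizers in (3) are $j=0$ and $j=1$, respectively. Writing $V_{i:n}$ for uniform order statistics, we obtain
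$$p(\{i,7\})\sim u_i\varepsilon^{23/2},\qquad u_i=\mathbf E[(2-V_{i:7})(2-V_{7:7})],$$
$$p(\{1,i,6\})\sim\xi u_i'\varepsilon^{23/2},\qquad u_i'=21\,\mathbf E[(2-V_{i-1:5})(2-V_{5:5})].$$
Both $u_i$ and $u'_i$ are strictly decreasing in $i$. Choose $\xi$ so that $\xi u_5'=(1-\eta)u_6$, where $\eta>0$ is small enough that $\xi u_4'>u_6$. For small $\varepsilon$, the EPs with $h\le23/2$ then form an initial segment of the AGP order. Its last two members are $e^\circ=\{6,7\}$ and $f^\circ=\{1,5,6\}$, in that order.

*Complementary pairs in this segment.* By (3), a member containing $7$ must be $\{7\}$, some $\{i,7\}$, or $\{1,2,7\}$. Unless it is $e^\circ$, its complement is $[6]$, $[6]\setminus\{i\}$ with $i\le5$, or $\{3,4,5,6\}$. Each of these has $h=12$. The only complementary pair in the segment is therefore $\{[5],e^\circ\}$, where $h([5])=10$.

*Comparison of two lists.* Let $T$ be the position of $e^\circ$. The list $\mathcal E_T$ always preempts $e^\circ$ and misses $f^\circ$, so
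$$P(\mathcal E_T)\ge(2-\eta+o(1))\,p(e^\circ).$$
Replace $e^\circ$ by $f^\circ$. The new list has no complementary pair, and so causes no preemption. It misses only $e^\circ$ and EPs with $h>23/2$. Its BLER is thus $(1+o(1))p(e^\circ)$. Since $\eta$ can be arbitrarily small, (c) follows. ∎

## IV. The AWGN Channel

From now on, $Y_i=(-1)^{W_i}+Z_i$, where the $Z_i$ are i.i.d. $\mathcal N(0,1/(2\gamma))$ and $\gamma=E_s/N_0$. The *exponent* of a probability $P$ is $\lim_{\gamma\to\infty}-\gamma^{-1}\ln P$. For a fixed code, the BLER $P_{\rm ML}$ of MLD has exponent $d$.

For $d\ge3$, define
$$D(d)=\begin{cases}\lceil3d/4\rceil,&d\not\equiv3\pmod4,\\[1mm] \dfrac{(3d-1)(d+1)}{4d},&d\equiv3\pmod4,\end{cases}\qquad
\nu_d=\begin{cases}d-1,&d\equiv0,3\pmod4,\\ D(d),&d\equiv1,2\pmod4.\end{cases}$$
Checking the four residues gives
$$3d/4\le D(d)\le8d/9,\qquad D(d+1)-D(d)\ge1/4.\tag{4}$$
We abbreviate $D=D(d)$, $m=\lfloor d/4\rfloor$ and $k=\lfloor(d+1)/4\rfloor$. All congruences below are modulo four.

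### A. Analysis of Block Error Rate

**Theorem 2 (Optimal BLER at high SNR).** For every fixed binary code with $d\ge3$ on the AWGN channel,
$$P^*\sim\Gamma_{N,d}\,A_d\,(4\pi\gamma)^{-\nu_d/2}e^{-D(d)\gamma}\qquad(\gamma\to\infty).\tag{5}$$
The constant $\Gamma_{N,d}\in(0,\infty)$ depends only on $N$ and $d$, and is given by the finite sum (14). For $d\equiv0,3$ with $d\ne4$,
$$\Gamma_{N,d}=\binom dk\frac{(d/2)^{d-1}}{\sqrt d\,(d-k)^{k-1}k^{d-k-1}}.\tag{6}$$
Moreover, $\Gamma_{N,4}=4/(N-3)$.

It follows that, as the target BLER tends to zero, the SNR gap between the best rank-based decoder and MLD tends to $10\log_{10}(d/D(d))$ dB.

The proof has three parts. We first find the decay of a single AGP. We then determine how likely two complementary EPs can both be. Finally, we sum over the extremal pairs.

#### 1) Cost of an EP

For $e\subseteq[n]$, let $s=s(e)$ have $s_i=-1$ for $i\in e$ and $s_i=1$ otherwise. Put $\mathcal A_n=\{a:0\le a_1\le\dots\le a_n\}$. If the sorted output magnitudes are $a$ and the target is $e$, the noise has squared norm $\|a-s\|^2$. Therefore
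$$p(e)=N!\,(\gamma/\pi)^{N/2}\int_{\mathcal A_N}\exp(-\gamma\|a-s\|^2)\,da.\tag{7}$$
Define the *cost* of $e$ by $c(e)=\min_{a\in\mathcal A_n}\|a-s\|^2$, and put $U(e)=n-c(e)$.

The *walk* of $e$ reads the signs from the most reliable position downward:
$$S_0=0,\qquad S_u=s_n+\dots+s_{n-u+1}.$$
Let $\hat S$ be its least non-decreasing concave majorant, and set
$$b_i=\hat S_{n-i+1}-\hat S_{n-i},\qquad \lambda_i=\hat S_{n-i+1}-S_{n-i+1}=\sum_{j\ge i}(b_j-s_j).$$
Then $b=b(e)$ lies in $\mathcal A_n\cap[0,1]^n$, and $\lambda_i\ge0$. Put $a_0=b_0=0$. The majorant touches the walk at its corners, and also at $n$ if its last slope is positive. Thus $\lambda_i=0$ whenever $b_i>b_{i-1}$. Summation by parts gives $\langle b-s,b\rangle=0$ and
$$\|a-s\|^2=\|b-s\|^2+\|a-b\|^2+2\sum_i\lambda_i(a_i-a_{i-1}).\tag{8}$$
The sum in (8) equals $\langle b-s,a\rangle$. In particular, $b$ is the unique minimizer in the definition of $c(e)$.

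Let $I=\{i:\lambda_i>0\}$ and $\nu(e)=|I|$. We will use three facts.

- **(F1)** If $H=\max_uS_u$, then $\sum_ib_i=H$ and $U(e)=\|b\|^2\le b_nH\le H$. Here $b_n=\max\{0,\max_{u\ge1}S_u/u\}$.
- **(F2)** Raising the walk pointwise cannot decrease $U$. Indeed, $U=\max_a(2\langle a,s\rangle-\|a\|^2)$, and $\langle a,s\rangle=\sum_i(a_i-a_{i-1})S_{n-i+1}$.
- **(F3)** Increasing $n$ with the set $e$ fixed appends entries $b_i=1$ and $\lambda_i=0$. It changes neither $c(e)$ nor $\nu(e)$.

Now take $n=N$. Each index outside $I$ starts a *block*, which extends up to the next such index or to the end. Let the blocks have sizes $n_1,\dots,n_r$, where $r=N-\nu(e)$. The vector $b$ has a constant value $v_\ell$ on block $\ell$, and vanishes before the first block.

Let $X_\ell\sim\mathcal N(0,1/n_\ell)$ be independent, put $X_0=v_0=0$, and define
$$\omega=\Pr(X_\ell\ge X_{\ell-1}\text{ for every }\ell\text{ with }v_\ell=v_{\ell-1})>0.$$

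**Lemma 2 (Decay of an AGP).** As $\gamma\to\infty$,
$$p(e)\sim\kappa(e)(4\pi\gamma)^{-\nu(e)/2}\exp(-c(e)\gamma),\qquad \kappa(e)=\frac{N!\,\omega}{\prod_{i\in I}\lambda_i\prod_{\ell}\sqrt{n_\ell}}.\tag{9}$$

The proof is an application of Laplace's method and is given in the Appendix.

#### 2) Complementary EPs

Consider the complementary EPs
$$\alpha=[d-k],\qquad\beta=[d]\setminus[d-k].$$
In length $d$, their minimizers are $b(\alpha)=(0^{d-k},1^k)$ and $b(\beta)=(1-2k/d,\dots,1-2k/d)$. Hence
$$c(\alpha)=\nu(\alpha)=d-k,\qquad c(\beta)=\frac{4k(d-k)}d,\qquad\nu(\beta)=d-1.\tag{10}$$
The larger of the two costs is $D$. It is attained by $\beta$ when $d\equiv0,3$, and by $\alpha$ when $d\not\equiv3$. The next lemma shows that no complementary pair does better.

**Lemma 3 (Extremal inequality).** Let $d\ge3$, $t\subseteq[d]$ and $\bar t=[d]\setminus t$. Then
$$\max\{c(t),c(\bar t)\}\ge D(d).$$
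If equality holds, then:

(i) for $d\equiv0,3$, we have $\{t,\bar t\}=\{\alpha,\beta\}$;

(ii) for $d\equiv1,2$, one of the two EPs is contained in $[D]$ and has $b=(0^D,1^m)$ and $c=\nu=D$.

*Proof.* Put $M=d-D>0$. Then $M=m$ if $d\not\equiv3$, and $M=(d-1)^2/(4d)>m$ otherwise. Assume that $U(t)\ge M$ and $U(\bar t)\ge M$. It suffices to show that one of them equals $M$ and that (i) or (ii) holds.

Let $S$ be the walk of $t$, so that $-S$ is the walk of $\bar t$. By (F1), both $H=\max S$ and $G=\max(-S)$ are at least $M$. After exchanging $t$ and $\bar t$ if necessary, $S$ attains its maximum at a time $\tau$ and its minimum later. Write $\tau=H+2j$ with an integer $j\ge0$, and put $R=d-2H$. The descent takes at least $H+G$ steps, so
$$0<G\le R-2j.$$

*Step 1: a bound on $U(\bar t)$.* If $3j>R$, then $U(\bar t)\le G<R/3$.

Suppose that $3j\le R$. We have
$$-S_u\le\min\{u,\ |u-\tau|-H\}.$$
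The right side is the walk with $j$ up-steps, then $j+H$ down-steps, then only up-steps. Its majorant has slope $1$ until time $j$, and slope $(R-3j)/(d-j)$ afterward. By (F1) and (F2),
$$U(\bar t)\le\varphi(j),\qquad\varphi(x)=x+\frac{(R-3x)^2}{d-x}.\tag{11}$$
The function $\varphi$ is convex on $[0,R/3]$, with endpoint values $R^2/d$ and $R/3$. In both cases, therefore,
$$U(\bar t)\le\max\{R^2/d,\ R/3\}.\tag{12}$$

*Step 2: the walk begins with $k$ up-steps.* First let $d\not\equiv3$. If $H\ge m+1$, then $R\le2m$ and $R<d/2$. By (12), $U(\bar t)<R/2\le M$, a contradiction. So $H=m=U(t)$. Equality in (F1) forces $b(t)=(0^D,1^m)$. The majorant has a corner at time $m$, and thus $S_m=m=k$.

Now let $d\equiv3$. Then $H\ge m+1$, so $R\le(d-1)/2$. It follows that $R^2/d\le M$ and $R/3\le M$, and the latter inequality is strict if $d>3$. Step 1 gives $U(\bar t)=M$ and $3j\le R$. If $j\ge1$, then $d>3$, and convexity gives $\varphi(j)<M$, contradicting (11). So $j=0$ and $R=(d-1)/2$. This means that $\tau=H=k$.

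The inequality is now proved, and in all cases $\bar t\supseteq\beta$.

*Step 3: case (i).* Here $c(\bar t)\le D=c(\beta)$. At $a=b(\bar t)$,
$$c(\bar t)=\|a-s(\beta)\|^2+4\sum_{i\in\bar t\setminus\beta}a_i.$$
Hence $a=b(\beta)$ and the sum vanishes. All entries of $b(\beta)$ are positive, so $\bar t=\beta$.

*Step 4: case (ii).* It remains to prove $\nu(t)=D$, that is, $S_u<m$ for all $u>m$. Suppose that $S_v=m$ for some $v>m$. Then $m+2\le v\le d\le4m+2$.

For $u\ge v$, we have $-S_u\le u-2m-2$. This is at most $2m$ and less than $u/2$.

For $m\le u\le v$, we have
$$-S_u\le u-2m,\qquad -S_u\le\frac{v-m}2-m\le\frac m2+1<2m.$$
Averaging these bounds gives $-S_u<u/2$.

For $1\le u\le m$, the value $-S_u$ is negative. Thus $G\le2m$ and $b_d(\bar t)<1/2$. By (F1), $U(\bar t)<m$, a contradiction. ∎

#### 3) Target-Preemption Error

Call a pair of EPs $e,e'\subseteq[N]$ *critical* if their Hamming distance is at least $d$ and both costs are at most $D$. By (10) and (F3), $\{\alpha,\beta\}$ is critical.

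**Proposition 1 (Critical pairs).** Any two EPs at distance at least $d$ satisfy $\max\{c(e),c(e')\}\ge D$. Critical pairs have distance exactly $d$, and:

(i) for $d\equiv0,3$, the only critical pair is $\{\alpha,\beta\}$;

(ii) for $d\equiv1,2$, each critical pair has the form $\{e,([D]\setminus e)\cup F\}$, where $e\subseteq[D]$, $c(e)=\nu(e)=D$, and $F$ is an $m$-subset of $[N]\setminus[D]$.

*Proof.* Let $J$ be the set on which the EPs differ. Their restrictions $t,\bar t$ to $J$ are complementary. Restricting $b(e)$ to $J$ shows that
$$c(e)\ge c(t)+\sum_{i\notin J}(b_i(e)-s_i(e))^2,$$
and likewise for $e'$. Lemma 3 and (4) give the first two assertions.

For a critical pair, choose the labels so that $t$ is $\beta$ in case (i), and the EP of Lemma 3(ii) in case (ii). Then $c(t)=D\ge c(e)$. Hence $b(e)$ restricts to $b(t)$ on $J$, and $b_i(e)=s_i(e)=1$ outside $J$. In particular, $e,e'\subseteq J$.

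Since $b(e)$ is non-decreasing, every position outside $J$ lies above every position at which $b(e)<1$. In case (i), this forces $J=[d]$. In case (ii), it forces $[D]\subseteq J$, and the stated form follows using (F3). ∎

*Proof of Theorem 2.* Use the untruncated AGP list, which attains $P^*$. Given $E=e$, the decoder errs exactly when the event
$$B(e,e')=\{W\oplus\Pi(e\oplus e')\in\mathcal C\}$$
occurs for some earlier $e'$. By Lemma 1, this event has probability $A_w/\binom Nw$, where $w=|e\oplus e'|$. For linear codes, this is [5, Cor. 3].

A non-critical pair either has distance below $d$, or contains an EP of cost greater than $D$. The later EP of a pair has the smaller AGP. So, by Lemma 2, all non-critical pairs together contribute $O(e^{-(D+\eta)\gamma})$ for some $\eta>0$.

For a fixed $e$, the events $B(e,e')$ of its critical partners are disjoint. To see this, note from Proposition 1 that $e$ can have several partners only in case (ii), with $e\subseteq[D]$. Two such partners differ in at most $2m<d$ positions, so they cannot both produce codewords. Consequently,
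$$P^*=\frac{A_d}{\binom Nd}\sum_{\{e,e'\}\text{ critical}}\min\{p(e),p(e')\}+O(e^{-(D+\eta)\gamma}).\tag{13}$$

Let $\kappa^\circ(e)$ be $\infty$, $\kappa(e)$ or $0$ according as $(c(e),\nu(e))$ is lexicographically smaller than, equal to or larger than $(D,\nu_d)$. Lemma 2 and (13) give (5) with
$$\Gamma_{N,d}=\binom Nd^{-1}\sum_{\{e,e'\}\text{ critical}}\min\{\kappa^\circ(e),\kappa^\circ(e')\}.\tag{14}$$
Each critical pair has a member with $(c,\nu)=(D,\nu_d)$, so every term is finite. By (10), the term of $\{\alpha,\beta\}$ is positive.

If $d\equiv0,3$ and $d\ne4$, the sum is $\kappa(\beta)$. The blocks of $\beta$ are $[d]$ and $N-d$ singletons at level $1$. Thus $\omega=1/(N-d)!$, and
$$\prod_{i\in I}\lambda_i=k!\left(\frac{2(d-k)}d\right)^k(d-k-1)!\left(\frac{2k}d\right)^{d-k-1}.$$
Substitution gives (6). If $d=4$, the sum is the smaller of $\kappa(\beta)=16\binom N4$ and $\kappa(\alpha)=\binom N3$. This gives $\Gamma_{N,4}=4/(N-3)$. ∎

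**Remark 1.** For linear codes with $d\ge3$ and the untruncated AGP list, (13) shows that the first-order upper bound of [5] is asymptotically exact. The higher-order weight relationships do not affect the leading term.

### B. Analysis of the Test Budget

Let $c_1\le\dots\le c_{2^N}$ be the sorted costs, and put $c_{2^N+1}=\infty$.

**Theorem 3 (Optimal exponent under a budget).** Fix a binary code with $d\ge3$ and a budget $1\le T\le 2^N$ on the AWGN channel.

(a) Both $P_T^*$ and $P(\mathcal E_T)$ have exponent $\min\{D,c_{T+1}\}$. If $c_{T+1}\ne D$, their ratio tends to one.

(b) The $T$ EPs of least cost, in non-decreasing cost order, attain the same exponent. This list depends on neither the SNR nor the code.

(c) The least budget that attains exponent $D$ is $T_0=|\{e:c(e)<D\}|$. For fixed $d$ and $N\to\infty$, we have $T_0=\Theta(N^{\lfloor D/4\rfloor})$.

*Proof.* By Lemma 2, the AGP order refines the cost order for large $\gamma$. So $\mu_T$ has exponent $c_{T+1}$, and (1) gives the exponent in (a). If $c_{T+1}\ne D$, one of $\mu_T$ and $P^*$ is negligible compared with the other, and (1) also gives the ratio.

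For the list in (b), a missed EP costs at least $c_{T+1}$. A preempted EP has a predecessor at distance at least $d$, so it costs at least $D$ by Proposition 1. Lemma 2 and (a) now prove (b).

The formula for $T_0$ follows from (a). Put $q=\lfloor D/4\rfloor$. Taking all $a_i=1-2q/N$ shows that each EP of weight $q$ costs at most $4q(N-q)/N<D$. Hence $T_0\ge\binom Nq$.

For the upper bound, choose $n$, depending only on $d$, such that $4n(q+1)/(n+q+1)\ge D$. If $e$ has at least $q+1$ elements above $n$, then with $y=b_n(e)$,
$$c(e)\ge n(1-y)^2+(q+1)(1+y)^2\ge\frac{4n(q+1)}{n+q+1}\ge D.$$
Hence $T_0\le2^n\sum_{i\le q}\binom Ni$. ∎

### C. Long Linear Block Codes

Theorem 2 keeps the code fixed. The next estimate allows the length to grow at a fixed SNR.

**Theorem 4 (Uniform estimate).** There is an absolute constant $C_0$ such that, for every binary linear code with $d\ge3$ on the AWGN channel and every $\gamma\ge1$,
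$$\max\bigl\{|\ln P^*+D(d)\gamma|,\ |\ln P_{\rm ML}+d\gamma|\bigr\}\le C_0\,d\ln\frac{2\gamma N}d.\tag{15}$$
Consequently, for each $\delta\in(0,1]$ there is $\gamma_0(\delta)$ such that
$$P^*\ge e^{\gamma d/10}P_{\rm ML}$$
whenever, in addition, $d\ge\delta N$ and $\gamma\ge\gamma_0(\delta)$.

*Proof.* Let $P_x$ be the law of $O$ when $x$ is sent, and put $\Delta(x)=\sum_o\min\{P_0(o),P_x(o)\}$. This is the least sum of the two error probabilities in a test between $0$ and $x$. By (2), the same value applies to any two words with difference $x$. Pairing the codewords gives the lower bound below, and the union bound gives the upper one:
$$\tfrac12\max_{x\in\mathcal C\setminus\{0\}}\Delta(x)\le P^*\le\sum_{x\in\mathcal C\setminus\{0\}}\Delta(x).\tag{16}$$

*Upper bound on $P^*$.* Let $x$ have weight $w$. Rank the coordinates in its support among themselves. The two hypotheses give complementary EPs of length $w$, and we choose the one of smaller cost. By Lemma 3, an error requires the noise on these coordinates to have squared norm at least $D(w)$. Since $\mathbf E\exp((\gamma-\frac12)Z_i^2)=\sqrt{2\gamma}$, Chernoff's bound gives
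$$\Delta(x)\le2(2e\gamma)^{w/2}e^{-D(w)\gamma}.$$
Put $B=(eN/d)\sqrt{2e\gamma}$. For $w\ge d$, we have $A_w\le(eN/d)^w$. By (4) and (16),
$$P^*\le2B^de^{-D\gamma}\sum_{j=0}^{N-d}(Be^{-\gamma/4})^j.$$
If $e^{\gamma/4}\ge2B$, this is at most $4B^de^{-D\gamma}$. Otherwise, $P^*\le1\le(2B)^{4d}e^{-D\gamma}$. Both bounds have the required form.

*MLD.* With $Q$ the Gaussian tail function, the standard pairwise bounds are
$$Q(\sqrt{2d\gamma})\le P_{\rm ML}\le\sum_{w\ge d}A_we^{-w\gamma}.$$
The same summation, together with $Q(y)\ge ye^{-y^2/2}/(\sqrt{2\pi}(1+y^2))$, proves the MLD part of (15).

*Lower bound on $P^*$.* Put $\Lambda=\ln(2N/d)$. If $\gamma<4\Lambda$, the bound follows from $P^*\ge P_{\rm ML}$ and $d\gamma<4d\Lambda$. Assume therefore that $\gamma\ge4\Lambda$, and set
$$g=1-\sqrt{\Lambda/\gamma}\ge\tfrac12,\qquad\rho=g-\frac1{2\gamma}\ge0.$$

Fix a codeword $x$ of weight $d$. Let $\Omega$ be the set of observations in which the support of $x$ occupies the lowest $d$ ranks and $\Pi^{-1}(\theta)=\alpha$. On $\Omega$, the target is $\alpha$ under $P_0$ and $\beta$ under $P_x$. Both laws are constant on $\Omega$ by (2), so
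$$\Delta(x)\ge\min\{P_0(\Omega),P_x(\Omega)\}.$$

Under either hypothesis, all outputs outside the support exceed $g$ with probability
$$\bigl(1-Q(\sqrt{2\Lambda})\bigr)^{N-d}\ge\Bigl(1-\frac d{4N}\Bigr)^N\ge e^{-d}.$$
On the support, take $t\in\{\alpha,\beta\}$ and consider the sorted magnitudes
$$a=\rho\,b(t)+v,\qquad 0<v_1<\dots<v_d<\frac1{2\gamma}.$$
This region has volume $(2\gamma)^{-d}/d!$. In it, $a_i<g$, $|a_i-b_i|\le1-\rho$, and $\langle b-s,a\rangle=\langle b-s,v\rangle\le d/\gamma$. By (8),
$$\gamma\|a-s\|^2\le D\gamma+2d\Lambda+3d.$$
Integrating as in (7), in length $d$, and using independence of the coordinates, we obtain
$$\Delta(x)\ge(4\pi\gamma)^{-d/2}e^{-D\gamma-2d\Lambda-4d}.$$
With (16), this completes the proof of (15).

Finally, $d-D\ge d/9$ by (4). The last assertion therefore holds once $2C_0\ln(2\gamma/\delta)\le\gamma/90$. ∎

### D. Illustrations

The table lists the limiting loss of the best rank-based decoder. The largest loss, $10\log_{10}(4/3)$ dB, occurs exactly when four divides $d$.

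| $d$ | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|
| $D(d)$ | $8/3$ | 3 | 4 | 5 | $40/7$ | 6 |
| $\nu_d$ | 2 | 3 | 4 | 5 | 6 | 7 |
| Loss (dB) | 0.51 | 1.25 | 0.97 | 0.79 | 0.88 | 1.25 |

**Example 1 (Distance five).** The subsets of $[4]$ with $c=\nu=4$ are $[4]$, $\{2,3,4\}$ and $\{1,3,4\}$. By Proposition 1, their possible partners are $\{j\}$, $\{1,j\}$ and $\{2,j\}$, respectively, with $j\ge5$. These have costs
$$4-\frac4j,\qquad5-\frac4{j-1},\qquad6-\frac4{j-2}.$$
The critical pairs are thus the $N-4$ pairs $\{[4],\{j\}\}$ and the pair $\{\{2,3,4\},\{1,5\}\}$. We have $\nu(\{1,5\})=4$, and (9) gives
$$\kappa([4])=\tbinom N4,\qquad\kappa(\{2,3,4\})=2\tbinom N4,\qquad\kappa(\{1,5\})=16(N-4)\tbinom N4.$$
For every code with $d=5$, it follows that
$$P^*\sim\frac{5(N-2)}{N-4}\,A_5\,\frac{e^{-4\gamma}}{(4\pi\gamma)^2}.$$

The EPs of cost below four are those of weight at most one, together with $\{1,2\}$, $\{1,3\}$, $\{1,4\}$, $\{2,3\}$ and $\{1,2,3\}$. Every other walk lies on or below that of $\{1,5\}$ or $\{2,4\}$, both of which cost four. Hence $T_0=N+6$.

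For BCH$(127,113)$, the optimal exponent is therefore attained with $133$ tests, and the limiting gap to MLD is $0.97$ dB. The $0.1$ dB gap measured in [5] at a BLER of $10^{-6}$ cannot persist as the BLER tends to zero, whatever list is used.

**Example 2 (Standard ORBGRAND).** Suppose that $d\ge3$ and $N\ge n=d(d-1)/2+1$. ORBGRAND orders EPs by the sum of their elements, so $[d-1]$ precedes $\{n\}$. These two EPs are at distance $d$. With any budget, the BLER is thus at least $p(\{n\})A_d/\binom Nd$, which has exponent $4-4/n$. The exponent of ORBGRAND on such codes stays below four, while the cost-ordered list with $T\ge T_0$ attains at least $3d/4$.

## V. Conclusion

For every binary code on an output-symmetric memoryless channel, AGP ordering is the optimal rank-based rule, and AGP selection is optimal up to a sharp factor of two in BLER. On the AWGN channel, using only signs and ranks reduces the high-SNR exponent of a code with $d\ge3$ from $d$ to exactly $D(d)$.

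No choice of list can remove this loss. A decoder must use further information about the magnitudes, as Chase's algorithms do when they compare their final candidates [11]. Theorem 4 shows that the loss persists for long linear codes of positive relative distance at sufficiently high SNR. The least SNR at which it affects their error exponent is not determined here.

## Appendix: Proof of Lemma 2

Substitute (8) into (7), and change variables by
$$a_i-a_{i-1}=\begin{cases}u_i/\gamma,&i\in I,\\ b_i-b_{i-1}+u_i/\sqrt\gamma,&i\notin I.\end{cases}$$
The Jacobian is $\gamma^{-\nu-r/2}$, where $\nu=\nu(e)$. The domain is given by $u_i\ge0$ for $i\in I$ and $u_i\ge-\sqrt\gamma(b_i-b_{i-1})$ for $i\notin I$. After the factor $\exp(-c(e)\gamma)$ is removed, the integrand is
$$\exp\Bigl(-2\sum_{i\in I}\lambda_iu_i-\gamma\|a-b\|^2\Bigr).$$

The squared successive differences of $a-b$ sum to at most $4\|a-b\|^2$. Hence $\gamma\|a-b\|^2\ge\frac14\sum_{i\notin I}u_i^2$, which gives an integrable bound independent of $\gamma$.

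Let $x_\ell$ be the sum of the $u_i$ over the first $\ell$ indices outside $I$, with $x_0=0$. This substitution has Jacobian one. Pointwise,
$$\gamma\|a-b\|^2\to\sum_\ell n_\ell x_\ell^2.$$
In the limit, the only constraints on the $x_\ell$ are $x_\ell\ge x_{\ell-1}$ for those $\ell$ with $v_\ell=v_{\ell-1}$. These constraints are invariant under scaling. By dominated convergence, the integral tends to
$$\omega\prod_{i\in I}\frac1{2\lambda_i}\prod_{\ell=1}^r\sqrt{\frac\pi{n_\ell}}.$$
Multiplying by $N!(\gamma/\pi)^{N/2}\gamma^{-\nu-r/2}\exp(-c(e)\gamma)$ and using $N=\nu+r$ gives (9). ∎
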